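# Deterministic flows need growing weights to imitate a noisy network: a sharp separation of neural SDEs from neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a generative model driven by noise approximate distributions that no deterministic model of comparable regularity can? We show that it can, and we determine the size of the advantage. The cost of a flow on $\mathbb R^d$ is measured by the time integral of the Lipschitz constant of its velocity field. We construct neural SDEs of width $d$, with one switch and with weights bounded independently of $d$, that are expensive for every deterministic flow, whatever its architecture. First, tracking their Fokker–Planck trajectory with Wasserstein error $\varepsilon\ge\sqrt{\log d}$ costs at least of order $(d/\varepsilon^2)^{1/3}$, and tracking it in total variation costs at least of order $(d/\log d)^{1/3}$. Second, reaching only the final distribution requires a transport map with condition number at least of order $d^{1/4}/\sqrt{\log d}$, and hence a cost of order $\log d$. Conversely, every SDE with Lipschitz drift can be tracked in Wasserstein distance at cost $(d/\varepsilon^2)^{1/3}$, up to a logarithm, and its final law can be reached at cost $O(\log d)$. The lower bounds are unconditional. They come from a decoding phase transition that noise crosses with no drift at all.

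## 1. Introduction

Score-based generative models turn noise into data by integrating either a stochastic or an ordinary differential equation (Song et al., 2021). Elamvazhuthi, Oymak and Pasqualetti (2023) proposed that the stochastic choice has better approximation capabilities, and posed the comparison as a trajectory tracking problem for probability densities. They proved that neural SDEs of limited width track Fokker–Planck trajectories in $L^2$. The corresponding theorem for neural ODEs gave only Wasserstein tracking (Elamvazhuthi et al., 2022).

That comparison is between two upper bounds, so it does not show that a deterministic model is unable to do anything. Indeed, deterministic flows are also universal in strong distances (Ruiz-Balet and Zuazua, 2024; Geshkovski and Ruiz-Balet, 2026; Iske and Schönlieb, 2026). Any advantage of noise must therefore be quantitative. The resource we study is the integrated Lipschitz constant of the velocity field. It is controlled by the weights, it determines the conditioning of the flow, and it appears in the exponent of standard error bounds (Benton et al., 2023).

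Deterministic transports with dimension-free regularity exist under convexity-type assumptions (Mikulincer and Shenfeld, 2022; Stéphanovitch, 2026). In the other direction, Koehler et al. (2020) study the depth and conditioning of particular flow architectures. Cornish et al. (2020), Verine et al. (2021) and Salmona et al. (2022) give obstructions based on mismatched supports, separated modes or concentrated mass. These do not separate the two kinds of dynamics. For example, an SDE with Lipschitz drift cannot create separated modes either. Cont (2026) shows that the probability flow ODE can fail to generate a flow at the initial time. That result concerns one particular velocity field, whereas a separation has to exclude all of them.

This paper makes two contributions.

i) We prove lower bounds, growing with the dimension, for every deterministic flow that imitates certain bounded-weight neural SDEs. To our knowledge this is the first such separation that needs neither a restriction on the architecture nor a computational assumption.

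ii) We prove upper bounds for every SDE with Lipschitz drift. They match up to a constant factor for the final law and up to a logarithm for Wasserstein tracking.

Several ideas come from elsewhere. The threshold effect for nonlinear analog codes goes back to Shannon (1949); see also Bereyhi et al. (2023). First-order transitions and instability are known obstacles for efficient or stable samplers (El Alaoui et al., 2022; Ghio et al., 2023; Montanari and Vu, 2025). Xun and Price (2026) use the narrow critical window of a random code to bound score queries from below. Our argument with a forbidden range of distances follows the overlap gap method (Gamarnik, 2021). Here, however, the hard distributions are themselves produced by a stable sampler.

Section 2 formulates the problem and Section 3 fixes notation. Section 4 states the results and explains the ideas. The proofs are in Appendix A.

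## 2. Problem Formulation and Motivation

We work on $\mathbb R^d$, with the standard Gaussian $\gamma$ as the noise distribution. The stochastic generative process is

$$dX_t=b_t(X_t)\,dt+\sqrt2\,d\mathbf W_t,\qquad X_0\sim\gamma,\qquad t\in[0,1]. \tag{1}$$

Its law $\rho_t$ solves $\partial_t\rho=\Delta\rho-\nabla\cdot(b\rho)$. The limited-width *neural SDE* of Elamvazhuthi et al. (2023) is the case

$$b_t(x)=A(t)\,\Sigma\big(W(t)x+B(t)\big), \tag{2}$$

where $A,W$ are $d\times d$ matrices and $\Sigma$ applies an activation $\sigma$ to each coordinate.

The deterministic competitor is an ODE $\dot x=v_t(x)$ on the same space. Its laws $\mu_t$ solve $\partial_t\mu+\nabla\cdot(v\mu)=0$. We allow every measurable field with $\int_0^1|v_t(0)|\,dt<\infty$ and finite *budget*

$$\Lambda(v)=\int_0^1\operatorname{Lip}(v_t)\,dt .$$

The budget is unchanged by reparametrizing or reversing time. The flow maps and their inverses are $e^{\Lambda(v)}$-Lipschitz. For a field of the form (2),

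$$\Lambda(v)\le\operatorname{Lip}(\sigma)\int_0^1\|A\|\,\|W\|\,dt,$$

and a similar bound holds for networks of any width and depth. A lower bound on $\Lambda$ is thus a lower bound on the weights of every neural ODE.

The problem is the following. *If the drift in (1) has a Lipschitz constant independent of $d$, what budget does a deterministic flow need to approximate $\rho_1$, or the whole curve $t\mapsto\rho_t$?*

The probability flow field $b-\nabla\log\rho$ tracks the curve exactly. So there is no gap when the exact score is uniformly Lipschitz. The question concerns what a bounded-weight network can generate when its drift is not required to be such a score.

## 3. Notation and Preliminaries

The norm $|\cdot|$ is Euclidean, without normalization, and $\|\cdot\|$ is the operator norm. We write $\mathrm{TV}$ for total variation and $W_p$ for the Wasserstein distances. The class $\mathcal B_L$ consists of measurable drifts with $\operatorname{Lip}(b_t)\le L$ and $|b_t(0)|\le L\sqrt d$ for all $t$.

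The lower bounds use a weak notion of approximation, the *overlap*

$$\operatorname{ov}_\varepsilon(\mu,\nu)=\max\{\mathbb P(|X-Y|\le\varepsilon): X\sim\mu,\ Y\sim\nu\}.$$

We have $\operatorname{ov}_\varepsilon\ge\operatorname{ov}_0=1-\mathrm{TV}$, and $\operatorname{ov}_\varepsilon\ge1-W_1/\varepsilon$ for $\varepsilon>0$. The bounds therefore cover Wasserstein distances, total variation, and anything that controls total variation. This includes relative entropy and the $L^2$ distance between densities with respect to a reference probability measure.

**Assumption 1.** The activation $\sigma$ is globally Lipschitz and is not affine.

ReLU and the logistic function qualify. Call a neural SDE *simple* if its weights are constant on an interval $[0,t_0)$ with $t_0\le1/8$, if $A=0$ afterwards, and if

$$\|A\|,\ \|W\|,\ \max_j|B_j|\le C_\sigma .$$

Here $C_\sigma$ depends only on $\sigma$ and is fixed in Appendix A.1. Simple drifts belong to $\mathcal B_L$ for some $L=L_\sigma$.

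Positive constants $c,C$ may change from line to line. They depend only on $\sigma$ in the lower bounds and only on $L$ in the upper bounds.

## 4. Analysis

We begin with the final distribution.

**Theorem 1 (Separation for the final law).** *Under Assumption 1, for every sufficiently large $d$ there is a simple neural SDE with the following property. If $0<\delta\le1$ and a bi-Lipschitz map $T:\mathbb R^d\to\mathbb R^d$ satisfies $\operatorname{ov}_{d^{1/4}}(T_\#\gamma,\rho_1)\ge\delta$, then*

$$\operatorname{Lip}(T)\operatorname{Lip}(T^{-1})\ \ge\ \frac{c\,d^{1/4}}{\sqrt{\log(d/\delta)}} .$$

*In particular, every flow started from $\gamma$ with $\Lambda(v)\le\frac1{20}\log d$ has*

$$\mathrm{TV}(\mu_1,\rho_1)\ge1-e^{-d^{1/4}},\qquad W_1(\mu_1,\rho_1)\ge\tfrac12d^{1/4}.$$

The law $\rho_1$ is smooth and positive. It is a Lipschitz image of the initial Gaussian and the Brownian path, so it satisfies a dimension-free log-Sobolev inequality. The obstruction is therefore not a bottleneck between modes.

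In the proof, the network first writes a nonlinear encoding $U$ of some coordinates into the others. It then switches off, and noise gradually makes $U$ impossible to decode. Just before the threshold, typical points still carry a locally stable label $U$, but some nearby typical points carry very different labels.

Pull two such points back to Gaussian space and move them along great circles to a common endpoint. Under a well-conditioned map, the two image paths stay close to each other and to the typical set. Their labels must then merge in small steps, which forces them through a range of distances that the code forbids.

For trajectory tracking, the budget itself has to grow polynomially.

**Theorem 2 (Separation for trajectories).** *Under Assumption 1, for every sufficiently large $d$ and every $0\le\varepsilon\le c\sqrt d$ there is a simple neural SDE with the following property. Every flow, from any initial law, that satisfies $\operatorname{ov}_\varepsilon(\mu_t,\rho_t)\ge2/3$ for all $t\in[\frac12,1]$ has*

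$$\Lambda(v)\ \ge\ c\left(\frac{d}{\varepsilon^2+\log d}\right)^{1/3}.$$

Taking $\varepsilon=0$, tracking within total variation $1/3$ costs at least $c(d/\log d)^{1/3}$.

The drift vanishes on $[\frac12,1]$, so this part of the curve is also the forward noising path of the data distribution $\rho_{1/2}$. The same bound then holds for every deterministic reverse process that retraces this path, including the probability flow ODE, although the data satisfy a dimension-free log-Sobolev inequality.

The exponent has a short explanation. In a code of length $m$, the distance between different labels shrinks by a constant factor, at scale $\varepsilon$, within a time of order $\varepsilon/\sqrt m$. A flow must spend a constant amount of budget to follow this. We place $N$ codes side by side with staggered thresholds. The constraints $N\lesssim\sqrt m/\varepsilon$ and $Nm\lesssim d$ give $N\asymp(d/\varepsilon^2)^{1/3}$.

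No other Lipschitz drift gives a substantially larger advantage.

**Theorem 3 (Matching deterministic flows).** *Let $d\ge2$ and $b\in\mathcal B_L$. There are flows started from $\gamma$ with the following properties.*

*(i) For $0<\delta\le\frac12$: $\ \mathrm{TV}(\mu_1,\rho_1)\le\delta$ and $\Lambda(v)\le C\log(d/\delta)$.*

*(ii) For $0<\varepsilon\le\sqrt d$: $\ \sup_tW_1(\mu_t,\rho_t)\le\varepsilon$ and $\Lambda(v)\le C(d/\varepsilon^2)^{1/3}\log(2d/\varepsilon)$.*

No regularity of the score is assumed. For (ii), we show that on a window of length $h$ the heat flow stays close to a Wasserstein geodesic. The squared error is of order $h^2$ times the loss of Fisher information on the window. An entropy inequality shows that these losses are of order $dh$ on average, even with a drift that is merely Lipschitz. An adaptive partition then has $O((d/\varepsilon^2)^{1/3})$ windows, and each costs a logarithm.

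Theorems 2 and 3 together answer the tracking problem.

**Corollary 4 (The cost of removing noise).** *Fix $L\ge L_\sigma$. Let $\Lambda^*(d,\varepsilon)$ be the supremum, over $b\in\mathcal B_L$, of the least budget needed for $\sup_tW_1(\mu_t,\rho_t)\le\varepsilon$ with $\mu_0=\gamma$. For large $d$ and $\sqrt{\log d}\le\varepsilon\le c\sqrt d$,*

$$c\,(d/\varepsilon^2)^{1/3}\ \le\ \Lambda^*(d,\varepsilon)\ \le\ C\,(d/\varepsilon^2)^{1/3}\log d .$$

*The lower bound is witnessed by simple neural SDEs.*

## 5. Conclusion

At a fixed bound on the weights, noise lets a network generate distributions that are almost disjoint from everything a deterministic flow on the same space can generate. In the worst case, removing the noise costs a budget of order $\log d$ for sampling, and of order $(d/\varepsilon^2)^{1/3}$, up to a logarithm, for tracking.

These results concern expressivity at a given regularity. They do not address training, parameter counts, or flows with additional latent coordinates, and the fields in Theorem 3 need not be small networks. The logarithm in Corollary 4, the sharp tracking cost in total variation, and the optimal exponent of the condition number in Theorem 1 remain open.

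## Appendix A. Supplementary Results

Call a random vector $Z$ *concentrated* if $\mathbb P(|f(Z)-\mathbb Ef(Z)|\ge s)\le2e^{-cs^2}$ for all 1-Lipschitz $f$. By Gaussian concentration (Ledoux, 2001), this holds for every function of $(X_0,\mathbf W)$ that is $C$-Lipschitz along Cameron–Martin directions. We use two consequences. For 1-Lipschitz $f$,

$$\mathbb P(f(Z)\le z)\ge\delta\ \Longrightarrow\ \mathbb P\big(f(Z)\ge z+C\sqrt{\log(2/\delta)}+s\big)\le2e^{-cs^2}. \tag{3}$$

For 1-Lipschitz $f$ with values in $\mathbb R^k$, summing the coordinate variances and applying concentration to the norm gives

$$\mathbb P\big(|f(Z)-\mathbb Ef(Z)|>C\sqrt k\big)\le2e^{-k}. \tag{4}$$

### A.1 A neural SDE with a decoding threshold

Let $\varphi(s)=\operatorname{dist}(s,\mathbb Z)$.

**Lemma 5.** *There is an absolute $c_0\in(0,\frac12)$ such that the following holds. Fix an integer $\kappa\ge4$, and put $\omega=e^\kappa$ and $m=\kappa n$. For large $n$ there are $w_1,\dots,w_m\in\mathbb R^n$ and $p_1,\dots,p_m\in[0,1]$ such that $\frac12\le|w_j|\le2$, the matrix with rows $w_j$ has norm at most $3\sqrt\kappa$, and the map $F(x)=(\varphi(\omega\langle w_j,x\rangle+p_j))_{j\le m}$ satisfies*

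$$|x|,|\tilde x|\le2\sqrt n,\quad|F(x)-F(\tilde x)|\le c_0\sqrt m\quad\Longrightarrow\quad|x-\tilde x|\le\sqrt n/\omega. \tag{5}$$

*Proof.* Take independent $w_j\sim N(0,I/n)$ and uniform $p_j$. The norm bounds hold with probability tending to one, and then $F$ is $3\omega\sqrt\kappa$-Lipschitz.

Suppose $|x-\tilde x|\ge\sqrt n/(2\omega)$. Modulo 1, the variable $\omega\langle w_j,x\rangle+p_j$ is uniform and independent of $\omega\langle w_j,x-\tilde x\rangle$. The latter is Gaussian with variance at least $1/4$, so its density modulo 1 is at most 2. Hence the independent coordinates of $F(x)-F(\tilde x)$ have densities at most 4. The volume of a Euclidean ball gives

$$\mathbb P\big(|F(x)-F(\tilde x)|\le3c_0\sqrt m\big)\le(50c_0)^m .$$

The ball of radius $2\sqrt n$ has a net of mesh $c_0\sqrt n/(3\omega)$ with at most $(13\omega/c_0)^n$ points. The union bound over pairs of net points is at most $(50e^2\sqrt{13c_0})^m\le2^{-m}$ for small $c_0$. Moving a point to the net changes $F$ by at most $c_0\sqrt m$, and (5) follows. ∎

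Fix

$$\lambda_0=\tfrac14,\qquad\lambda_1=240/c_0,\qquad\eta=10^{-5}c_0^2,\qquad\kappa=\lceil\eta^{-3}\rceil .$$

Choose $t_0\in(0,\frac18]$ with $3\omega\sqrt{2t_0}\le\eta/4$. From now on $n$ is large.

By Assumption 1, some difference $\sigma(\cdot+s)-\sigma$ is bounded and nonconstant. One-hidden-layer networks with such an activation are dense in $L^2$ of every finite measure (Hornik, 1991, Theorem 1). All Gaussian densities with mean in $[0,1]$ and variance in $[\omega^2/4,5\omega^2]$ are bounded by a fixed multiple of the $N(0,16\omega^2)$ density. So there is one function

$$\psi(s)=\sum_{l=1}^ka_l\,\sigma(s_ls+o_l),$$

independent of $n$, that is within $\eta/4$ of $\varphi$ in $L^2$ of each of these Gaussians.

A *block* with amplitude $\lambda\in[\lambda_0,\lambda_1]$ has coordinates $(X',X'')\in\mathbb R^n\times\mathbb R^m$. The part $X'$ has no drift. The coordinate $X''_j$ has drift

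$$(\lambda/t_0)\,\psi(\omega\langle w_j,X'\rangle+p_j)$$

on $[0,t_0)$, and no drift afterwards.

A block uses $km$ neurons. If $(k+2)mN\le d$, then $N$ independent blocks fit into (2) after padding with zeros. The weights are block diagonal and satisfy

$$\|W\|\le3\omega\sqrt\kappa\Big(\sum s_l^2\Big)^{1/2},\quad\|A\|\le\frac{\lambda_1}{t_0}\Big(\sum a_l^2\Big)^{1/2},\quad|B_j|\le\max_l(|s_l|+|o_l|).$$

This fixes $C_\sigma$.

Consider one block. Let $V=X'_{t_0}$, and let $U\in\mathbb R^m$ be the integral of the drift of $X''$. The triple $(X_t,V,U)$ is concentrated. For $t\in[\frac12,2]$, the state of the block has, jointly with $(V,U)$, the law of

$$Y_t=(V+\alpha_t\xi',\ U+\beta_t\xi''),\qquad\alpha_t=\sqrt{2(t-t_0)}\in[\tfrac12,2],\quad\beta_t=\sqrt{1+2t}\in[1,3],$$

where $\xi',\xi''$ are independent standard Gaussians.

The choices of $\psi$ and $t_0$ give $\|U-\lambda F(V)\|_{L^2}\le\lambda\eta\sqrt m/2$. So, with probability at least $1-Ce^{-cm}$, the pair $(V,U)$ lies in

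$$\mathcal C=\{(v,u):|v|\le2\sqrt n,\ |u-\lambda F(v)|\le\lambda\eta\sqrt m\}.$$

Call $u$ a *codeword* if $(v,u)\in\mathcal C$ for some $v$. Put

$$r=\lambda c_0\sqrt m/20 .$$

Fix $t_*\in[\frac12,2]$, and write $Y_*,\alpha_*,\beta_*$ for the values at that time. A pair $(y,u)$, with $y=(y',y'')$, is *regular* if $u$ is a codeword and:

- (R1) $\big||y''-u|^2-\beta_*^2m\big|\le r^2/10$;
- (R2) every codeword $\tilde u$ with $r<|\tilde u-u|\le10r$ has $|y''-\tilde u|^2\ge\beta_*^2m+2r^2/5$.

All constants below are uniform in $\lambda$ and $t_*$, and all times lie in $[\frac12,2]$.

**Lemma 6 (Gap).** *If $|t-t_*|\le c$, then $(Y_t,U)$ is regular with probability at least $1-Ce^{-cm}$. Moreover, there is $a>0$ such that any two regular pairs satisfy*

$$|y''-\tilde y''|\le a\sqrt m\quad\Longrightarrow\quad|u-\tilde u|\notin(r,10r]. \tag{6}$$

*Proof.* Property (R1) follows from concentration of $|\xi''|$. For (R2), condition on $(V,U)\in\mathcal C$. If $(\tilde v,\tilde u)\in\mathcal C$ and $|\tilde u-U|\le10r$, then (5) gives $|\tilde v-V|\le\sqrt n/\omega$.

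Cover this ball by $(7/\eta)^n$ balls of radius $\eta\sqrt n/(3\omega)$, with centers $v_i$. Each such $\tilde u$ is within $2\lambda\eta\sqrt m$ of some $\lambda F(v_i)$, and $|\lambda F(v_i)-U|\le\lambda\sqrt m$. Outside an event of probability $(7/\eta)^ne^{-\eta^2m/2}+Ce^{-cm}\le Ce^{-cm}$, we have $|\xi''|\le2\sqrt m$ and $\langle\xi'',\lambda F(v_i)-U\rangle\le\lambda\eta m$ for all $i$. Then $\langle\xi'',\tilde u-U\rangle\le5\lambda\eta m$, so

$$|Y_t''-\tilde u|^2\ge|Y_t''-U|^2+|\tilde u-U|^2-30\lambda\eta m .$$

Since $30\lambda\eta m\le r^2/2$, property (R2) follows.

For (6), property (R1) of the second pair gives $|y''-\tilde u|^2\le\beta_*^2m+r^2/10+Cam$. For small $a$, apply (R2) to the first pair. ∎

Let $(\tilde V,\tilde U)$ be a conditionally independent copy of $(V,U)$ given $Y_*$. It has the same joint law with $Y_*$ as $(V,U)$ does.

**Lemma 7 (Critical amplitude).** *For every $t_*$ there is $\lambda\in[\lambda_0,\lambda_1]$ with $\mathbb P(|U-\tilde U|\le r)=\frac12$.*

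*Proof.* The law $P$ of $(V,U/\lambda)$ and the ratio $r/\lambda$ do not depend on $\lambda$. The joint density of the two rescaled signals and $Y_*$, relative to $P\otimes P\otimes\mathrm{Leb}$, is pointwise continuous in $\lambda$. By Scheffé's lemma the probability is continuous in $\lambda$.

At $\lambda_1$ we have $r=12\sqrt m$. Both $U$ and $\tilde U$ are within $6\sqrt m$ of $Y_*''$ with probability tending to one. So the probability exceeds $\frac12$.

At $\lambda_0$, the mutual information between $(V,U)$ and $Y_*$ is at most

$$\frac{\mathbb E|V|^2}{2\alpha_*^2}+\frac{\mathbb E|U|^2}{2\beta_*^2}\le3n+\frac m{32}\le\frac m{10}.$$

If $V$ and $\tilde V$ were independent, the event $|V-\tilde V|\le\sqrt n/\omega$ would have probability at most $e^{n/2}\omega^{-n}\le e^{-m/2}$. By data processing, its actual probability is at most $(m/10+\log2)/(m/2)\le\frac14$. By (5), $\mathbb P(|U-\tilde U|\le r)\le\frac14+Ce^{-cm}<\frac12$. The intermediate value theorem finishes the proof. ∎

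From now on the block has this amplitude, and $t_*$ is its *critical time*.

**Lemma 8 (Stable labels before the threshold).** *There are constants $C_1,c_1>0$ and a 1-Lipschitz function $R(y,u)$ with the following properties. Call a pair $K$-good if it is regular and $R(y,u)>K$.*

*(a) If $0<K\le a\sqrt m$, two $K$-good pairs with $|y-\tilde y|\le K$ satisfy $|u-\tilde u|\le r$.*

*(b) If $C_1K/\sqrt m\le t_*-t\le c_1$, then $(Y_t,U)$ is $K$-good with probability at least $1-Ce^{-cK^2}$.*

*Proof.* Let $\Pi_y$ be the posterior law of $(V,U)$ given $Y_*=y$, conditioned on $\mathcal C$. Bayes' formula defines it for every $y$. Let $D(y)$ be a point with $\Pi_y(|u-D(y)|\le r)>\frac12$ if one exists, and $0$ otherwise. Let $R$ be the distance to the set $\{(y,u):|D(y)-u|>3r\}$.

In (a), both $u$ and $\tilde u$ are within $3r$ of $D(\tilde y)$. So $|u-\tilde u|\le6r$, and (6) improves this to $r$.

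For (b), we may assume $K\ge1$. Put $\tau=t_*-t$, and let $\pi$ be the posterior at $Y_*$ without conditioning on $\mathcal C$. By Lemma 7, $\pi(|u-U|\le r)$ has mean $\frac12$, so it is at least $\frac14$ with probability at least $\frac13$. Let $H$ be the set of $(v,u)\in\mathcal C$ for which $(Y_*,u)$ satisfies (R1). Then $\mathbb E\pi(H^c)\le Ce^{-cm}$.

Hence, with probability at least $\frac14$, all of the following hold: $(V,U)\in\mathcal C$; the pair $(Y_*,U)$ is regular; $|\xi'|\le2\sqrt n$; and

$$\pi(H^c)\le e^{-cm},\qquad\pi(H\cap\{|u-U|\le r\})\ge\tfrac15 .$$

Work on this event. By (R2), each element of $H$ is either *near*, with $|u-U|\le r$, or *far*, with $|u-U|>10r$.

For $e=(e',e'')$, the measure $\Pi_{Y_t+e}$ is proportional to $\mathbf 1_{\mathcal C}\exp(\ell)\,\pi$, where

$$\ell(v,u)=\frac{\langle(\alpha_t-\alpha_*)\xi'+e',\,v-V\rangle}{\alpha_*^2}+\frac{\langle(\beta_t-\beta_*)\xi''+e'',\,u-U\rangle}{\beta_*^2}.$$

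Put $\vartheta=(\beta_*-\beta_t)/(2\beta_*^3)\in[\tau/162,\tau/2]$. We bound the terms of $\ell$ on $\mathcal C$.

- The $\xi''$ term equals $-\vartheta\big(|u-U|^2+|Y_*''-U|^2-|Y_*''-u|^2\big)$. On $H$ it is within $\vartheta r^2/5$ of $-\vartheta|u-U|^2$.
- The $\xi'$ term has absolute value at most $64\tau n\le\vartheta r^2$, by the choice of $\kappa$.
- The $e$ terms have absolute value at most $C|e|\sqrt m$ in total. This is at most $\vartheta r^2$ when $|e|\le c\tau\sqrt m$.

So $\ell\ge-4\vartheta r^2$ on the near set, $\ell\le-90\vartheta r^2$ on the far set, and $\ell\le C\tau m$ on all of $\mathcal C$. The ratio of the remaining mass to the near mass is at most

$$5e^{-86\vartheta r^2}+5e^{-cm+C\tau m}<1,$$

provided $c_1$ is small and $m$ is large. Thus $|D(Y_t+e)-U|\le2r$ for all $|e|\le c\tau\sqrt m$.

As $c\tau\sqrt m\le r$, this gives $R(Y_t,U)\ge c\tau\sqrt m\ge2K$ with probability at least $\frac14$, once $C_1$ is large. Apply (3) to $-R$, and then Lemma 6. ∎

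For $x\in\mathbb R^d$, we call $(x,u)$ $K$-good if the block coordinates of $x$ form a $K$-good pair with $u$. Let $E_K$ be the set of all $x$ that occur in a $K$-good pair.

**Lemma 9 (Nearby points with distant labels).** *Let $t=t_*-\tau$ with $\tau\ge0$. Suppose $(X_t,U)$ lies in the closure of a set $\mathcal A\subset\mathbb R^d\times\mathbb R^m$ with probability at least $\delta$. Then $\mathcal A$ contains pairs $(x,u)$ and $(\tilde x,\tilde u)$ with*

$$|x-\tilde x|\le\Delta,\qquad|u-\tilde u|\ge10r-\Delta,\qquad\Delta=C\big(\tau\sqrt m+\sqrt{\log(2/\delta)}\big).$$

*Proof.* Realize $X_t$ with block $Y_t$, the remaining coordinates being independent of all block variables. Let $Z$ be obtained from $X_t$ by replacing $Y_t$ with $Y_*$. With probability at least $1-Ce^{-cm}$ we have $|Z-X_t|\le C\tau\sqrt m$. By (3), $\operatorname{dist}((Z,U),\mathcal A)<\Delta/2$ with probability at least $0.9$. The same holds for $(Z,\tilde U)$, which has the same law.

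By Lemmas 6 and 7, $|U-\tilde U|>10r$ with probability at least $0.4$. The three events intersect. ∎

### A.2 Proof of Theorem 1

Use one block with $m$ as large as possible, so that $m\ge cd$. Put $K=4d^{1/4}$ and take the critical time $t_*=1+C_1K/\sqrt m$.

Write $L_+=\operatorname{Lip}(T)$, $L_-=\operatorname{Lip}(T^{-1})$ and $\ell=\log(d/\delta)$. Suppose for a contradiction that

$$L_+L_-\le c'K/\sqrt\ell,$$

where $c'$ is a sufficiently small constant. Since $L_+L_-\ge1$, we have $\ell\le c'^2K^2$. Hence probabilities of size $Ce^{-cK^2}$ or $Ce^{-cd}$ are at most $\delta/d^2$.

Couple $G\sim\gamma$ with $(X_1,U)$ so that $|T(G)-X_1|\le K/4$ with probability at least $\delta$.

*The image of $\gamma$ stays near the good set.* By (4), $T(G)$ lies in a ball of radius $C\sqrt d$ with probability at least $\delta/2\ge e^{-d}$. So a ball of radius $CL_-\sqrt d$ has Gaussian measure at least $e^{-d}$. A volume bound gives $L_-\ge c$, and therefore $L_+\le Cc'K/\sqrt\ell$.

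The function $f(g)=\operatorname{dist}(T(g),E_K)$ is $L_+$-Lipschitz. By Lemma 8(b), $\mathbb P(f(G)\le K/4)\ge\delta/2$. For small $c'$, inequality (3) gives

$$\mathbb P(f(G)\ge K/3)\le\delta/d^2 .$$

*Most great circles are safe.* For $g,z\in\mathbb R^d$ put

$$g_j=\cos\Big(\frac{\pi j}{2d}\Big)g+\sin\Big(\frac{\pi j}{2d}\Big)z,\qquad0\le j\le d.$$

Call $(g,z)$ *safe* if $|g|,|z|\le2\sqrt d$ and $f(g_j)<K/3$ for all $j$. For independent standard Gaussians $g,z$, each $g_j$ is standard Gaussian, so the pair is unsafe with probability at most $\delta/8$. By Markov's inequality, the set

$$S=\{g:\ \gamma(z:(g,z)\text{ is safe})>\tfrac12\}$$

has $\gamma(S^c)\le\delta/4$.

*Two paths.* Let $\mathcal A$ consist of the $K$-good pairs $(x,u)$ with $|x-T(g)|\le K/4$ for some $g\in S$. Lemma 9 applies with $\delta/2$. It gives $(x,u),(\tilde x,\tilde u)\in\mathcal A$ with $|x-\tilde x|\le CK$ and $|u-\tilde u|>r$. The corresponding $g,\tilde g\in S$ satisfy $|g-\tilde g|\le CL_-K$. By the definition of $S$, there is one $z$ for which both $(g,z)$ and $(\tilde g,z)$ are safe.

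Choose $K$-good pairs $(x_j,u_j)$ and $(\tilde x_j,\tilde u_j)$ with $x_j,\tilde x_j$ within $K/3$ of $T(g_j),T(\tilde g_j)$ respectively. At $j=0$ take the two given pairs. At $j=d$ take the same pair for both, which is possible because $g_d=\tilde g_d=z$.

We have $|g_{j+1}-g_j|\le1$ and $L_+\le K/3$, so $|x_{j+1}-x_j|\le K$, and likewise on the second path. By Lemma 8(a), each label moves by at most $r$ per step. Also

$$|x_j-\tilde x_j|\le CL_+L_-K+K\le a\sqrt m$$

for small $c'$. By (6), $|u_j-\tilde u_j|$ never lies in $(r,10r]$. But it starts above $r$, ends at $0$, and changes by at most $2r$ per step. This is a contradiction.

For the last assertion, the flow map has $L_+L_-\le d^{1/10}$. With $\delta=e^{-d^{1/4}}$ the lower bound is of order $d^{1/8}$, so $\operatorname{ov}_{d^{1/4}}(\mu_1,\rho_1)<\delta$ for large $d$. ∎

### A.3 Proof of Theorem 2

Let $Q$ be a large constant and put $K=Q(\varepsilon+\sqrt{\log d})$. Use $N$ blocks, with $m$ the least multiple of $\kappa$ such that $\sqrt m\ge Q^2KN$. They fit in dimension $d$ for $N=\lfloor c_Q(d/K^2)^{1/3}\rfloor$, and $N\ge1$ under the hypotheses.

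Give block $i$ the critical time $t_*=\frac12+\frac i{2N}$. With $\tau=C_1K/\sqrt m$, its *window* is

$$[s,t]=[t_*-Q\tau,\ t_*-\tau].$$

For large $Q$, the windows are disjoint subsets of $[\frac12,1]$, and $Q\tau\le c_1$ and $QK\le a\sqrt m$. It suffices to show that every window uses budget more than a constant $\Lambda_0\in(0,\frac12]$. The constants $c,C,\Lambda_0$ below do not depend on $Q$.

Suppose one window uses at most $\Lambda_0$, and consider its block. Let $T_q$ be the flow from time $s$ to time $q\in[s,t]$. Both $T_q$ and its inverse are 2-Lipschitz, and

$$\operatorname{Lip}(T_q-T_{q'})\le2\int_{q'}^q\operatorname{Lip}(v)\qquad(q'\le q). \tag{7}$$

Gluing the couplings at times $s$ and $q$ along the flow gives

$$\operatorname{ov}_{3\varepsilon}\big((T_q)_\#\rho_s,\rho_q\big)\ge\tfrac13 . \tag{8}$$

Both laws in (8) are concentrated. Testing with linear functions shows that their means differ by at most $3\varepsilon+C$. The SDE has no drift on the window, so

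$$|\mathbb ET_qX_s-\mathbb EX_s|\le3\varepsilon+C. \tag{9}$$

Choose times $s=q_0\le\dots\le q_d=t$ that divide the window's budget equally. Call a pair $(x^\circ,u^\circ)$ *typical* if it is $QK$-good and, for all $j$:

1. $|T_{q_{j+1}}x^\circ-T_{q_j}x^\circ|\le K/3$;
2. the $X''$ coordinates of $T_{q_j}x^\circ-x^\circ$ in this block have norm at most $a\sqrt m/2$;
3. $\operatorname{dist}(T_{q_j}x^\circ,E_K)<K/3$.

The pair $(X_s,U)$ is typical with probability at least $0.99$. Indeed, it is $QK$-good by Lemma 8(b). By (4), (7) and (9), the norm in item 1 is at most $6\varepsilon+C$ outside probability $2e^{-d}$. In the same way, the norm in item 2 is at most $C\Lambda_0\sqrt m+3\varepsilon+C$ outside probability $2e^{-m}$. This determines $\Lambda_0$. By (8) and Lemma 8(b), the distance in item 3 is at most $3\varepsilon$ with probability at least $\frac14$. By (3), item 3 fails with probability at most $Ce^{-cK^2}$. For large $Q$, all these probabilities allow a union bound over $j$.

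*The flow preserves labels.* Let $(x^\circ,u^\circ)$ be typical, and let $(x,u)$ be $K$-good with $|x-T_tx^\circ|\le3\varepsilon$. We claim that $|u-u^\circ|\le r$.

Choose $K$-good pairs $(x_j,u_j)$ with $|x_j-T_{q_j}x^\circ|\le K/3$, starting at $(x^\circ,u^\circ)$ and ending at $(x,u)$. By item 1 and Lemma 8(a), $|u_{j+1}-u_j|\le r$. By item 2 and (6), $|u_j-u^\circ|\notin(r,10r]$. The claim follows by induction.

*Contradiction.* Let $\mathcal A$ be the set of all pairs $(x,u)$ that arise in this way. By (8) and Lemma 8(b), Lemma 9 applies at time $t$ with $\delta=\frac14$. It gives two pairs in $\mathcal A$ with

$$|x-\tilde x|\le CK,\qquad|u-\tilde u|\ge10r-CK>3r .$$

Their typical predecessors satisfy $|x^\circ-\tilde x^\circ|\le2(CK+6\varepsilon)\le QK$. They are $QK$-good, so $|u^\circ-\tilde u^\circ|\le r$ by Lemma 8(a). The claim now gives $|u-\tilde u|\le3r$, a contradiction. Therefore $\Lambda(v)\ge N\Lambda_0$. ∎

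### A.4 Proof of Theorem 3

Write $H(\mu)=\int\mu\log\mu$, $I(\mu)=4\int|\nabla\sqrt\mu|^2$ and $P_s=e^{s\Delta}$. On bounded time intervals, solutions of (1) satisfy

$$\mathbb E|X_t|^2\le Cd,\qquad\mathbb E|X_t-X_s|^2\le Cd|t-s|,\qquad I(\rho_t)\le Cd. \tag{10}$$

The first two bounds follow from Grönwall's inequality. For the third, $X+z$ has drift $b_t(\cdot-z)$ and initial law $N(z,I)$. By Girsanov's theorem, $\rho_t$ has a density and $\mathrm{KL}(\rho_t(\cdot-z)\,\|\,\rho_t)\le C|z|^2$. Relative entropy dominates the squared Hellinger distance, so $\|\partial_i\sqrt{\rho_t}\|_2^2\le C$ for each $i$.

We recall the structure of Wasserstein geodesics. An optimal coupling $(Z_0,Z_1)$ is supported on the graph of the subdifferential of a convex function. Put $Z_\theta=(1-\theta)Z_0+\theta Z_1$, with law $m_\theta$. By Minty (1962), for $0<\theta<1$ every $x\in\mathbb R^d$ is uniquely $(1-\theta)x_0+\theta x_1$ with $(x_0,x_1)$ on that graph. Monotonicity gives

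$$|x-\tilde x|^2\ge(1-\theta)^2|x_0-\tilde x_0|^2+\theta^2|x_1-\tilde x_1|^2 .$$

So the maps $J_\theta(x)=x_0$ and $g_\theta(x)=x_1-x_0$ satisfy

$$\operatorname{Lip}(J_\theta)\le\frac1{1-\theta},\qquad\operatorname{Lip}(g_\theta)\le\frac1\theta+\frac1{1-\theta}. \tag{11}$$

The field $g_\theta$ transports the curve $m_\theta$.

**Lemma 10 (Joining two laws).** *Let $\mu,\nu$ have finite second moments, let $M\ge\max\{d,I(\mu),I(\nu),W_2(\mu,\nu)\}$, and let $0<\delta\le\frac12$. There is a field of budget at most $C\log(M/\delta)$ whose flow from $\mu$ ends within total variation $\delta$ of $\nu$. At every time, its law is within total variation $\delta$ of a law whose $W_2$-distance from $\mu$ is at most $W_2(\mu,\nu)+\delta$.*

*Proof.* Convolve $\mu$ and $\nu$ with $N(0,sI)$, where $s=\delta^2/(16M)$, to obtain $m_0$ and $m_1$. Each law moves by at most $\frac12\sqrt{sM}=\delta/8$ in total variation and by at most $\delta$ in $W_2$. Their Fisher informations and their mutual distance do not increase, and $\nabla^2\log m_i\succeq-s^{-1}\mathrm{Id}$.

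Let $m_\theta$ be the geodesic between them and let $0<\zeta\le\frac12$. By (11) and the area formula, $m_\zeta(Z_\zeta)\le(1-\zeta)^{-d}m_0(Z_0)$ almost surely. The Hessian bound gives

$$\log m_0(Z_0)-\log m_0(Z_\zeta)\le|\nabla\log m_0(Z_0)|\,|Z_\zeta-Z_0|+\frac{|Z_\zeta-Z_0|^2}{2s}.$$

Therefore

$$\mathrm{KL}(m_\zeta\|m_0)\le2d\zeta+\zeta M^{3/2}+\frac{\zeta^2M^2}{2s}.$$

With $\zeta=(\delta/M)^C$, Pinsker's inequality gives $\mathrm{TV}(m_\zeta,m_0)\le\delta/8$. By symmetry, $\mathrm{TV}(m_{1-\zeta},m_1)\le\delta/8$.

Run $g_\theta$ for $\theta\in[\zeta,1-\zeta]$. Its budget is at most $2\log(1/\zeta)$. Push-forwards do not increase total variation, so the flow from $\mu$ stays within $\delta/4$ of $m_\theta$. ∎

Part (i) of Theorem 3 is Lemma 10 with $\mu=\gamma$, $\nu=\rho_1$ and $M=Cd$.

For part (ii), extend the drift by $b_t(x)=-x$ on $[-1,0)$ and by zero on $(1,2]$, and start from $\gamma$ at time $-1$. This leaves the laws on $[0,1]$ unchanged. Then cut off and mollify $b$. This can be done while changing all laws by at most $\varepsilon$ in $W_2$ and replacing $L$ by $C(L+1)$.

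We may thus assume that $b$ is smooth and compactly supported. The densities are then smooth and positive, their derivatives have Gaussian decay, and their logarithms grow at most quadratically. This justifies the differentiations below. Define

$$\mathcal D(t,s)=I(\rho_t)-I(P_s\rho_t)\in[0,Cd],$$

$$e_h(t)=\int_0^h\mathcal D(t,s)\,ds=hI(\rho_t)-H(\rho_t)+H(P_h\rho_t).$$

**Lemma 11 (Average entropy defect).** *For $0<h\le1$, $\ \int_{-1}^1e_h(t)\,dt\le Cdh^2$.*

*Proof.* For $0<s<h$, let $X\sim\rho_{t+s}$ and $Y=X+\sqrt{2(h-s)}\,\xi$, with $\xi$ an independent standard Gaussian. Put

$$\Xi=\nabla\log\rho_{t+s}(X)-\nabla\log P_{h-s}\rho_{t+s}(Y).$$

The score of a convolution is the conditional expectation of the original score. Hence $\mathbb E[\Xi\mid Y]=0$ and $\mathbb E|\Xi|^2=\mathcal D(t+s,h-s)$.

Since $\partial_sP_{h-s}\rho_{t+s}=-\nabla\cdot P_{h-s}(b_{t+s}\rho_{t+s})$, integration by parts gives

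$$\frac d{ds}\big[H(\rho_{t+s})-H(P_{h-s}\rho_{t+s})\big]=-I(\rho_{t+s})+\mathbb E\langle b_{t+s}(X),\Xi\rangle .$$

The last term equals $\mathbb E\langle b_{t+s}(X)-b_{t+s}(Y),\Xi\rangle$, which is at most $L^2dh+\frac12\mathcal D(t+s,h-s)$. Integrating in $s$,

$$e_h(t)\le\int_0^h\big(I(\rho_t)-I(\rho_{t+s})\big)ds+L^2dh^2+\frac12\int_0^h\mathcal D(t+s,h-s)\,ds .$$

Now integrate over $t\in[-1,1]$. By (10), shifting the range of integration by $s$ changes the integral of $I$ or of $\mathcal D$ by at most $Cds$. This gives $\int e_h\le Cdh^2+\frac12\int e_h$. ∎

The next proof uses the evolution variational inequality in the manner of the error estimates of Nochetto, Savaré and Verdi (2000).

**Lemma 12 (One window).** *Let $t\in[-1,1]$ and $0<h\le c$. There is a curve of laws $\nu_s$, $s\in[h/6,h/2]$, transported by a field with Lipschitz constant at most $C/h$, such that*

$$W_2^2(\nu_s,\rho_{t+s})\le C\big(dh^3+h\,e_h(t)\big).$$

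*Proof.* Write $\rho=\rho_t$, $I=I(\rho)$, $e=e_h(t)$ and $\theta=s/h$. Let $m_\theta$ be the geodesic from $\rho$ to $P_h\rho$. We use three standard facts (McCann, 1997; Ambrosio et al., 2008, Chapters 9–11):

- $H$ is convex along geodesics;
- $W_2(\rho,P_h\rho)\le h\sqrt I$;
- $\frac12\frac d{dq}W_2^2(P_q\rho,\nu)\le H(\nu)-H(P_q\rho)$ for every $\nu$ of finite second moment and almost every $q$.

The first two give $H(m_\theta)\le H(\rho)-sI+\theta e$ and $W_2(\rho,m_\theta)\le s\sqrt I$. Also $H(P_q\rho)\ge H(\rho)-qI$. Integrating the third fact with $\nu=m_\theta$,

$$\tfrac12W_2^2(P_s\rho,m_\theta)\le\tfrac12s^2I+s(-sI+\theta e)+\tfrac12s^2I\le he. \tag{12}$$

To include the drift, put $\Gamma_s(x)=\int_0^sb_{t+q}(x)\,dq$, and let $\nu_s$ be the law of $Z_\theta+\Gamma_s(Z_0)$. For small $h$, (11) shows that $\Psi_s=\mathrm{id}+\Gamma_s\circ J_\theta$ is a bijection with 2-Lipschitz inverse. The curve $\nu_s$ is transported by the field

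$$\big(h^{-1}g_\theta+b_{t+s}\circ J_\theta\big)\circ\Psi_s^{-1}.$$

This field is $C/h$-Lipschitz, because $\theta\in[\frac16,\frac12]$.

Finally, let $Y=X_t+\sqrt2(\mathbf W_{t+s}-\mathbf W_t)$, which has law $P_s\rho$. By (10),

$$\|X_{t+s}-Y-\Gamma_s(Y)\|_{L^2}\le Ch\sqrt{dh}.$$

The map $\mathrm{id}+\Gamma_s$ is 2-Lipschitz, and $\|\Gamma_s(Z_\theta)-\Gamma_s(Z_0)\|_{L^2}\le Lh\sqrt{2dh}$. These bounds, (12) and the triangle inequality prove the lemma. ∎

*Proof of Theorem 3(ii).* It is enough to obtain error $C\varepsilon$.

**Partition.** Start with dyadic intervals of length $\ell_0\asymp(\varepsilon^2/d)^{1/3}$, with a small implied constant. Call $[x,x+\ell]$ *acceptable* if, with $h=6\ell$, some $t\in[x-2\ell,x-\ell]$ has $he_h(t)\le\varepsilon^2$. The interval then lies in $[t+h/6,t+h/2]$.

By Lemma 11 and Markov's inequality, at most $Cd\ell^2/\varepsilon^2$ dyadic intervals of length $\ell$ are unacceptable. Bisect unacceptable intervals until none remain. The process terminates, and the number of resulting intervals is

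$$N\le\ell_0^{-1}+Cd\ell_0^2/\varepsilon^2\le C(d/\varepsilon^2)^{1/3}.$$

On each interval, Lemma 12 gives a flow of budget at most $C$ that stays within $C\varepsilon$ of $\rho$ in $W_2$.

**Smoothing.** Convolve the initial law and the field of each piece with $N(0,\zeta^2I)$, where $\zeta=\varepsilon/\sqrt d$. The budget does not increase. By Grönwall's inequality, the error remains at most $C\varepsilon$.

The new initial law has Fisher information at most $d/\zeta^2$. The new field $w$ satisfies $|\nabla(\nabla\cdot w)|\le Cd/(h\zeta)$. Along its flow $\Phi$,

$$\log\nu_{\rm end}(\Phi x)=\log\nu_{\rm start}(x)-\int(\nabla\cdot w_s)(\Phi_sx)\,ds .$$

The flow maps and their inverses are $C$-Lipschitz. Differentiating this identity gives $I(\nu_{\rm end})\le Cd^2/\zeta^2$.

**Joining.** Let $0<\delta\le\min\{\varepsilon,\frac12\}$. Apply Lemma 10, with $M=Cd^3/\varepsilon^2$ and accuracy $\delta/N$, to join $\gamma$ to the first piece and each piece to the next. The laws being joined are within $C\varepsilon$ in $W_2$.

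Run each junction during an initial part of the next interval, of length at most $\varepsilon^2/d$, and speed up the piece to compensate. By (10), this changes the error by at most $C\varepsilon$. Total variation errors add. We obtain a field $v$ with

$$\Lambda(v)\le CN\log\frac{2d}{\varepsilon\delta},$$

such that each $\mu_t$ is within total variation $\delta$ of a law $\nu_t$ with $W_2(\nu_t,\rho_t)\le C\varepsilon$.

**Truncation.** It remains to keep the exceptional mass from travelling too far. Take $R=(2d/\varepsilon)^{C'}$ with $C'$ large, take $\delta=R^{-2}$, and put $\bar\Lambda=\Lambda(v)+2$. Choose at most $\bar\Lambda$ grid times, including $0$ and $1$, with budget at most 1 between consecutive ones.

The second moments of $\nu_t$ are at most $Cd$, so $\mu_t(|x|>R)\le Cd/R^2$. Let $E$ be the set of initial points whose trajectories have norm at most $R$ at all grid times. Then $\gamma(E^c)\le\delta':=Cd\bar\Lambda/R^2$.

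Fix one trajectory $z_t$ starting in $E$. All trajectories from $E$ stay within $6R$ of $z_t$. At each time some of them have norm at most $R$, so $|z_t|\le7R$.

Replace $v_t$ by its composition with the projection onto the ball of radius $6R$ around $z_t$. This does not increase the budget or change the trajectories from $E$. Every new trajectory satisfies $|x_t|\le|x_0|+CR\bar\Lambda$. The new law $\tilde\mu_t$ is within total variation $2\delta'$ of $\nu_t$, so a maximal coupling gives

$$W_1(\tilde\mu_t,\nu_t)\le C\sqrt{d\delta'}+CR\bar\Lambda\delta'\le Cd\bar\Lambda^2/R\le\varepsilon$$

for large $C'$. The budget is at most $CN\log(2d/\varepsilon)$, as required. ∎
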